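# Per-Packet Real-Time Scheduling of Unannounced Sporadic Traffic under Arbitrary Interference: A Tight Doubly Logarithmic Channel Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ultra-reliable, low-latency communications (URLLC) require each packet to meet its deadline with a prescribed probability. We study how much spectrum a causal scheduler needs for this under arbitrary interference. Each link carries sporadic traffic with its own minimum period, a deadline no longer than that period, and a required number of transmission opportunities. Suppose that a clairvoyant scheduler can provide these opportunities on $N$ channels for every legal arrival pattern, and that at most $\alpha$ links can share a channel. For link reliabilities bounded away from 1, we give a causal scheduler that meets the per-packet guarantee on $O(N\log\log\alpha)$ channels. It accesses the interference model only through a maximum-weight oracle. This order is optimal for schedulers that learn of a session at its first packet, already in the SINR model with general gains. If all traffic parameters are known in advance, a factor $\Omega(\log^*\alpha)$ is still necessary in some interference models. If only the realized arrival pattern is assumed schedulable, a factor $\Omega(\sqrt\alpha)$ can be necessary.

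**Index Terms:** URLLC, probabilistic per-packet real-time communications (PPRC), sporadic traffic, interference, resource augmentation.

## I. Introduction

Industrial control and extended reality depend on the timely delivery of individual packets. A long-run delivery ratio is not enough, because it allows losses to concentrate on the packets that matter. Chen et al. [2] formalized this requirement as the probabilistic per-packet real-time communications (PPRC) guarantee. They met it in a single cell by reserving a fixed number of transmission opportunities for each packet.

Meng, Zhang and Gross [1] posed the corresponding problem for many interfering cells, several channels, and heterogeneous periods and deadlines. They proposed local-deadline-partition (LDP) scheduling and asked how close it comes to an optimal scheduler. Their ratio of $1/6$ is derived for a special planar geometry, by a computation that identifies deadlines with periods.

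This leaves a basic question open. For throughput, MaxWeight scheduling is optimal under any interference model without knowing the traffic [8]. How close can one causal rule come to the optimum when every packet has its own deadline? In a single cell, earliest-deadline-first (EDF) scheduling loses nothing. With spatial reuse, the best time to send a packet depends on which compatible packets arrive later.

**Contributions.** We treat the period as a minimum separation between arrivals. Our benchmark is a number of channels $N$ on which a clairvoyant scheduler can provide the reserved opportunities for every legal arrival pattern. Let $\alpha$ bound the number of links that can share a channel.

- We develop *price-ladder (PL) scheduling*. Under any interference model it meets the PPRC guarantee on $O(N\log\log\alpha)$ channels, for link reliabilities bounded away from 1. If every packet needs at least $2\log\alpha$ opportunities, it provides them deterministically. Neither bound depends on the range of the deadlines or periods (Theorems 1 and 2).
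- For strictly periodic traffic, as in [1], we also compare with a benchmark that must serve only periodic patterns with arbitrary phases. The factor is then $O(\log\alpha)$ (Corollary 1).
- We prove a matching $\Omega(N\log\log\alpha)$ lower bound in the SINR model with general gains. It covers randomized schedulers with feedback that learn of a session at its first packet (Theorem 3).
- Under general interference, no constant factor is possible even if all traffic parameters are known in advance (Theorem 4). If only the realized pattern is assumed schedulable, the factor is $\Omega(\sqrt\alpha)$ already on conflict graphs (Theorem 5).

Section II reviews related work, and Section III gives the model. Section IV presents the algorithm and its optimality analysis, and Section V concludes. Proofs are in the appendices.

## II. Related Work

### A. Real-time computing scheduling

EDF is optimal on one processor [3]. Proportionate progress is optimal on identical processors when deadlines equal periods [4]. For general sporadic tasks on several processors, no online algorithm is optimal [5], but a speedup of 2 suffices [6]. These results concern identical processors and do not cover interference constraints.

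Mendoza-Cadena et al. [7] allow an arbitrary independence system and also use a maximum-weight oracle. Their tasks have fixed, known rates. They show that bounding every gap between services costs a factor $\Theta(\log n)$ relative to the fractional rates, for $n$ tasks. That loss comes from rounding. Our traffic is bursty and is revealed over time, so finding even a fractional schedule is the main difficulty.

### B. Real-time communications in wireless networks

For long-run delivery ratios on conflict graphs, largest-deficit-first scheduling has efficiency at least $1/(1+\beta)$ under i.i.d. traffic, where $\beta$ is the interference degree [9]. A randomized policy attains $1/2$ under Markovian traffic [10]. Neither protects individual packets. Jones and Modiano [11] obtain hard multi-hop deadlines for known deterministic flows. Table I summarizes the closest results, each measured against its own benchmark.

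**Table I. Related work in real-time scheduling**

| Work | Guarantee | Interference | Traffic | Loss factor |
|---|---|---|---|---|
| [9] | long-run ratio | conflict graph | i.i.d. | $1+\beta$ |
| [10] | long-run ratio | conflict graph | Markovian | 2 |
| [1] | per packet | conflict graph | periodic | 6, in a special case |
| [7] | every service gap | arbitrary | known fixed rates | $\Theta(\log n)$ |
| This paper | per packet | arbitrary | sporadic, unannounced | $\Theta(\log\log\alpha)$ |

We use three established ideas: maximum-weight service [8], exponentially growing prices [12], and adversaries that repeatedly narrow a hidden random choice [13]. To our knowledge, the time-dilation inequality, the rule for issuing tokens and the block scan below are new.

## III. System Model and Problem Definition

### A. Network model

The network has a finite set of links. Slot $t$ is the time interval $[t,t+1)$, for $t=0,1,\dots$. A link that is active on one channel in one slot has one *transmission opportunity*. As in [1], a link may use several channels in a slot. We write $\log$ for $\log_2$.

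### B. Interference model

The links active on one channel in one slot must form a *compatible set*. We assume only that single links are compatible and that subsets of compatible sets are compatible. Let $\alpha\ge4$ be an upper bound on the size of a compatible set.

In a *conflict graph*, the compatible sets are the independent sets. In the *SINR model with general gains*, each ordered pair of links has a nonnegative gain. A set is then compatible if the total gain into each member from the others is at most a threshold.

For nonnegative link weights $y$, let $\|y\|$ be the maximum weight of a compatible set. A *$\gamma$-oracle*, for an integer $\gamma\ge1$, returns a compatible set of weight at least $\|y\|/\gamma$. If computation is unrestricted, we may take $\gamma=1$.

### C. PPRC traffic model

A *contract* assigns positive integers $(T_i,D_i,X_i)$ with $D_i\le T_i$ to some links $i$. The other links are silent. An arrival pattern is *legal* if arrivals occur at integer times and consecutive arrivals on link $i$ are at least $T_i$ apart.

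A packet $j$ inherits the parameters of its link. If it arrives at time $r_j$, its *window* is $[r_j,r_j+D_j)$, and it requires $X_j$ opportunities in that window.

Transmissions on link $i$ succeed independently with probability $p_i$. The *PPRC guarantee* requires that, for every legal pattern, each packet be delivered in its window with probability at least $S_i$. Following [1], [2], we set
$$X_i=\lceil\log_{1-p_i}(1-S_i)\rceil .$$

### D. PPRC scheduling problem

**Definition 1 (Schedulable contract).** For a positive integer $N$, a contract is *$N$-schedulable* if every finite legal pattern has a schedule on $N$ channels that gives each packet $j$ at least $X_j$ opportunities in expectation. The schedule may be randomized and may depend on the whole pattern.

This benchmark counts reserved opportunities, as [1] does. It does not count savings from acknowledgements.

A *causal scheduler* knows the compatible sets and $N$. It learns of a packet and its parameters when the packet arrives. The problem is to serve every $N$-schedulable contract causally on as few channels as possible.

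## IV. URLLC Scheduling with a Doubly Logarithmic Channel Factor

### A. Overview

Two natural approaches lose large factors.

- *Provisioning by work density $X_i/D_i$.* Take $n$ mutually conflicting links with $D_i=2^i$, $X_i=2^{i-1}$ and $T_i=2^n$. One channel suffices, but the densities sum to $n/2$.
- *Filling channels greedily by priority.* Take links $a_1,b_1,\dots,a_\alpha,b_\alpha$ in this priority order, all with $T=D=X=1$. Let $a_i$ conflict with $b_j$ for $i\ne j$. Greedy filling uses $\alpha$ channels, but two suffice.

PL scheduling lets packets bid for service. A compatible set is served when its bids add up to 1. A packet that bids little waits for companions to share the cost, and a packet that has waited is allowed to bid more.

The contract limits how much packets can spend. If time is stretched, a short part of each window becomes a full window, and the arrivals remain legal. The benchmark must also serve this stretched pattern, which gives the following inequality.

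**Lemma 1 (Time dilation).** Consider finitely many packets of a legal pattern of an $N$-schedulable contract. Let $y_j(t)\ge0$ be a step function that vanishes outside $[r_j,r_j+D_j/2)$. Let $\lambda$ be a positive even integer. If $y_j\ge v_j\ge0$ on an interval of length at least $2D_j/\lambda$ for every $j$, then
$$\sum_jX_jv_j\le\lambda N\int\|y(t)\|\,dt .$$

Here $y(t)$ is a vector of link weights, since the windows of one link are disjoint.

*Proof:* See Appendix A.

Our algorithm has $O(\log\alpha)$ price levels. Its analysis applies Lemma 1 with $O(\log\log\alpha)$ values of $\lambda$, and this count is the channel factor.

### B. Price-ladder (PL) scheduling

Let $H$ be the least power of two with $H\ge\log\alpha$, and put
$$\Gamma=\log H+2,\qquad \sigma=128\gamma\Gamma,\qquad Q=32N .$$
Divide each slot into $Q$ *ticks*, and number all ticks consecutively from 0. A *dyadic interval* is a set of ticks of the form $[a2^b,(a+1)2^b)$.

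**Definition 2 (Bidding interval).** Let $L_j$ be the power of two in $(4ND_j,8ND_j]$. The *bidding interval* $A_j$ is the first dyadic interval of $L_j$ ticks that starts no earlier than the arrival of $j$.

The interval $A_j$ lies in the first half of the window, and the next $L_j$ ticks also lie in the window. Schedulability implies $X_j\le ND_j$. Hence $g_j=\lfloor L_j/(4X_j)\rfloor$ satisfies
$$g_j\ge1,\qquad \frac{L_j}{8X_j}\le g_j\le\frac{L_j}{4X_j}.\tag{1}$$

The algorithm groups packets into compatible sets called *batches*. A packet is *active* during $A_j$ until it has joined $X_j$ batches.

**Definition 3 (Tokens and bids).** A token of level $h\in\{0,\dots,H\}$ has price $2^{h-H}$. The *bid* of an active packet is the highest price among its tokens. Other packets bid 0.

Packet $j$ receives $X_j$ tokens of level 0 at the start of $A_j$. For $h\ge1$, let $w_{j,h}$ be the length of the longest run of consecutive past ticks that ended with $j$ bidding at least $2^{h-1-H}$. At the start of each tick, an active packet is issued enough level-$h$ tokens to bring the total ever issued to
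$$\left\lfloor\frac{\bigl(w_{j,h}-L_j/(2H)\bigr)^+}{g_j}\right\rfloor.\tag{2}$$

Only the longest uninterrupted wait counts, because that is the quantity Lemma 1 controls.

**Algorithm 1: PL scheduling at one tick**

1. Issue tokens according to Definition 3.
2. Perform $\sigma$ *rounds*. In each round, start with an empty *block* and scan the active packets in nondecreasing order of $L_j$. For each packet:
   - Add it to the block.
   - If it bids 1, select it alone. Otherwise select the set that the oracle returns for the block, with bids as weights.
   - If the selected bids sum to at least 1, queue the selected set as a batch. Each member spends one token of its highest price. Close the block and start an empty one.
3. The *home* of a batch is the shortest bidding interval among its members. Its *service interval* is the next dyadic interval of the same length. Among queued batches whose service interval contains this tick, transmit up to $6\sigma$, taking first those whose service interval ends earliest. Each uses its own channel in the current slot.

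All ticks of a slot can be computed at the start of that slot, so the algorithm is causal. It uses $6\sigma Q<2^{15}\gamma\Gamma N$ channels.

### C. PPRC guarantee

In the next three lemmas, the contract is $N$-schedulable and every $X_i\ge H$.

**Lemma 2 (Progress).** Each packet $j$ joins $X_j$ batches during $A_j$.

*Proof:* See Appendix B.

Fix a dyadic interval $I$. Let $P$ be the set of packets with $A_j\subseteq I$, and let $y(\tau)$ be the vector of their bids at the end of tick $\tau$.

**Lemma 3 (Spending).** The tokens spent by $P$ have total price at most
$$\frac{|I|}2+32\Gamma\sum_{\tau\in I}\|y(\tau)\| .$$

*Proof:* See Appendix C.

The block scan prevents packets with long deadlines from paying for too many urgent batches.

**Lemma 4 (Load).** At most $3\sigma|I|$ batches contain a packet of $P$.

*Proof:* See Appendix D.

**Theorem 1 (Deterministic guarantee).** Suppose that the contract is $N$-schedulable and every $X_i\ge H$. For every legal pattern, Algorithm 1 gives each packet $j$ its $X_j$ opportunities on at most $2^{15}\gamma\Gamma N=O(\gamma N\log\log\alpha)$ channels.

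*Proof:* See Appendix E.

Since the PPRC guarantee is probabilistic, randomization removes the restriction on $X_i$.

**Theorem 2 (PPRC guarantee).** Let $p_i\le\bar p<1$ for all links, and put $\kappa=\bar p^{-1}\ln\frac1{1-\bar p}$. A randomized causal scheduler meets the PPRC guarantee of every $N$-schedulable contract on $\lceil2^{15}\kappa\gamma\Gamma N\rceil$ channels. It uses no acknowledgements.

*Proof:* See Appendix F.

For example, $\kappa<4.7$ when $\bar p=0.99$.

**Corollary 1 (Periodic benchmark).** Suppose that arrivals are strictly periodic, and that Definition 1 is assumed only for finite parts of periodic patterns with arbitrary phases. Then Theorems 1 and 2 hold with $\Gamma$ replaced throughout by $32H=O(\log\alpha)$.

*Proof:* See Appendix G.

### D. Optimality analysis

**Theorem 3 (Matching lower bound).** For all integers $k\ge2$ and $N\ge1$, there are an SINR network with general gains, with $\alpha=k^{2^{k+1}}$, and a family of $N$-schedulable contracts with all $X_i=1$, such that the following holds. Any causal scheduler that, under each of these contracts, transmits every packet with probability at least $1/2$ needs at least
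$$\frac{kN}{16}\ge\frac N{32}\log\log\alpha$$
channels. This holds even with randomization, acknowledgements and strictly periodic arrivals.

*Proof:* See Appendix H.

Taking $p_i=S_i=1/2$ shows that the order in Theorem 2 is optimal. The proof hides which sessions will start. Hiding only the arrival times still rules out a constant factor.

**Theorem 4 (Known contract).** For every $k\ge2$, there are an interference model with $\log^*\alpha=O(k)$ and one 2-schedulable contract with the following property. A causal scheduler that knows the contract and gives every packet $j$ at least $X_j$ opportunities in expectation needs at least $k/6$ channels.

*Proof:* See Appendix I.

Finally, Definition 1 must refer to all legal patterns.

**Theorem 5 (No contract).** For every integer $m\ge2$, there are a conflict graph with $\alpha=m^2$ and a family of arrival patterns with all $X_j=1$, each schedulable on one channel, such that the following holds. A causal scheduler that transmits every packet of every pattern with probability at least $1/2$ needs at least $\sqrt\alpha/4$ channels.

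*Proof:* See Appendix J.

### E. Remarks: implementation strategies

With $n$ links, Algorithm 1 makes at most $\sigma Qn$ oracle calls per slot. Polynomial-time oracles with constant $\gamma$ exist for primary interference, by weighted matching, and for conflict graphs given by disks of arbitrary radii [14].

The algorithm can be localized in a planar deployment whose conflict graph joins only links within distance $R$. Tile the plane by half-open squares of side $R$. Color the squares with four colors in the usual $2\times2$ pattern, and give each color its own band. Each square then runs its own scheduler without communicating with the others. This costs a factor of 4, and $\alpha$ need only bound the spatial reuse inside one square.

## V. Concluding Remarks

For unannounced sporadic traffic under arbitrary interference, with link reliabilities bounded away from 1, the worst-case channel factor of causal PPRC scheduling is $\Theta(\log\log\alpha)$. The result is asymptotic. Our constants are large, and we make no numerical claim. We also assume schedulability and do not provide a test for it.

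Three questions remain open:

- When the contract is known in advance, where does the factor lie between $\log^*\alpha$ and $\log\log\alpha$?
- Does a constant factor suffice on conflict graphs? Theorems 3 and 4 use cumulative interference.
- Can the factor in Corollary 1 be reduced to $O(\log\log\alpha)$?

## Appendix A: Proof of Lemma 1

Discard the packets with $v_j=0$. For each remaining packet, the given interval lies in the first half of its window. It therefore contains a cell
$$C_j=\bigl[r_j+o_jD_j/\lambda,\ r_j+(o_j+1)D_j/\lambda\bigr)$$
for some integer $0\le o_j<\lambda/2$.

Give packet $j$ the new arrival time $\lambda r_j+o_jD_j$. Consecutive new arrivals on link $i$ differ by at least $\lambda T_i-\lambda D_i/2\ge T_i$. The new pattern is therefore legal, and the new window of $j$ is $\lambda C_j$.

Take a schedule for the new pattern from Definition 1. If it serves $j$ in slot $m$, then $y_j\ge v_j$ throughout $[m/\lambda,(m+1)/\lambda)$. The packets served on one channel in slot $m$ are compatible. Their values $v_j$ thus sum to at most
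$$\lambda\int_{m/\lambda}^{(m+1)/\lambda}\|y(t)\|\,dt .$$
Sum over all slots and the $N$ channels, and take expectations. ∎

## Appendix B: Proof of Lemma 2

Omit the index $j$, and number the ticks of $A_j$ as $1,\dots,L$. Since $L>4X\ge4H$ and both $L$ and $H$ are powers of two, $e=L/(2H)$ is an integer.

Suppose that the packet spends fewer than $X$ tokens. Then it stays active and always holds a level-0 token. By (2), it receives at most one level-$H$ token per tick, and it spends that token in the first round.

Let $t_h$ be the last tick that ends with a bid below $2^{h-H}$, or 0 if there is none. The observations above give
$$0=t_0\le t_1\le\dots\le t_H=L .$$

Put $d_h=t_h-t_{h-1}$. If $d_h\ge1$, the $d_h-1$ ticks strictly between $t_{h-1}$ and $t_h$ end with bids of at least $2^{h-1-H}$. By tick $t_h$, the number of level-$h$ tokens issued is therefore at least
$$\left\lfloor\frac{(d_h-1-e)^+}{g}\right\rfloor\ge\frac{d_h-e}{g}-1 .$$
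All of them have been spent by the end of tick $t_h$. If $d_h=0$, the right-hand side is negative, so it is again a lower bound on the number spent.

Summing over $h=1,\dots,H$ and using (1), the packet spends at least
$$\frac{L-He}{g}-H=\frac L{2g}-H\ge2X-H\ge X$$
tokens. This is a contradiction. ∎

## Appendix C: Proof of Lemma 3

For $k=0,\dots,\Gamma-1$, let $v_{j,k}$ be the largest $v$ such that $y_j(\tau)\ge v$ on $L_j/2^k$ consecutive ticks. Such a run lasts more than $D_j/2^{k+3}$ slots. Regard $y_j$ as a step function that is constant on each tick. Lemma 1 with $\lambda=2^{k+4}$ gives
$$\sum_{j\in P}X_jv_{j,k}\le\frac{2^{k+4}N}{Q}\sum_{\tau\in I}\|y(\tau)\|=2^{k-1}\sum_{\tau\in I}\|y(\tau)\|.\tag{3}$$

*Level 0.* Apply Lemma 1 with $\lambda=16$ to the indicator functions of the intervals $A_j$. This gives $\sum_{j\in P}X_j\le\alpha|I|/2$. Since $2^{-H}\le1/\alpha$, the level-0 tokens have total price at most $|I|/2$.

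*Higher levels.* Suppose that packet $j$ is issued a token of level $h\ge1$. The final value of $w_{j,h}$ then lies in $(L_j/(2H),L_j]$. As $2^{\Gamma-1}=2H$, there is a $k\in\{0,\dots,\Gamma-1\}$ with
$$L_j/2^k\le w_{j,h}<2L_j/2^k .$$
Assign level $h$ to this $k$. By (1) and (2), at most $16\cdot2^{-k}X_j$ tokens of this level are issued. By the definition of $w_{j,h}$, each has price at most $2v_{j,k}$.

The levels assigned to one $k$ have prices that are distinct powers of two, so these prices sum to at most $4v_{j,k}$. The higher-level tokens of $j$ therefore have total price at most
$$64\sum_{k=0}^{\Gamma-1}2^{-k}X_jv_{j,k}.$$
Sum over $j\in P$ and apply (3). ∎

## Appendix D: Proof of Lemma 4

Dyadic intervals are nested or disjoint. At a tick $\tau\in I$, the active packets of $P$ are therefore exactly the active packets with $L_j\le|I|$. They come first in every scan.

Consider one round at tick $\tau$, and let $b$ be the number of blocks closed while $P$ is scanned. Three facts hold.

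1. The packets of $P$ spend tokens of total price at least $b$.
2. At most $b+1$ batches of this round contain a packet of $P$.
3. $\|y(\tau)\|\le2\gamma(b+1)$.

The first two are immediate. For the third, the oracle returns weight below 1 on any block that stays open, so the bids in such a block have norm below $\gamma$. The packet that closes a block adds at most 1. Thus $P$ is split into at most $b+1$ parts, each of norm at most $\gamma+1\le2\gamma$. Bids can only fall during the rest of the tick, which proves the third fact.

Let $B$ be the sum of $b$ over all $\sigma|I|$ rounds in $I$. The third fact gives
$$\sigma\sum_{\tau\in I}\|y(\tau)\|\le2\gamma\,(B+\sigma|I|).$$
By the first fact and Lemma 3,
$$B\le\frac{|I|}2+\frac{64\gamma\Gamma}{\sigma}(B+\sigma|I|)=\frac{|I|}2+\frac{B+\sigma|I|}2 .$$
Hence $B\le(\sigma+1)|I|\le2\sigma|I|$. By the second fact, the number of batches is at most $B+\sigma|I|\le3\sigma|I|$. ∎

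## Appendix E: Proof of Theorem 1

A batch is created during its home, which is contained in the bidding interval of every member. Its service interval therefore starts after its creation and lies in the window of every member. By Lemma 2, it suffices to transmit every batch in its service interval.

We use the standard EDF criterion [3]. Suppose that $c$ unit jobs can be served per tick, and that every interval $J$ of ticks contains the service intervals of at most $c|J|$ jobs. Then EDF serves every job in time.

Let $J'$ be $J$ together with the preceding $|J|$ ticks. If the service interval of a batch lies in $J$, its home lies in $J'$, and hence in one of the maximal dyadic subintervals of $J'$. These subintervals are disjoint. By Lemma 4, there are at most $3\sigma|J'|\le6\sigma|J|$ such batches. The criterion holds with $c=6\sigma$. ∎

## Appendix F: Proof of Theorem 2

Replace every $X_i$ by $HX_i$. Repeating each channel $H$ times shows that the new contract is $HN$-schedulable. Simulate Algorithm 1 for it on $V\le2^{15}\gamma\Gamma HN$ virtual channels.

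Let $M=\lceil2^{15}\kappa\gamma\Gamma N\rceil$, so that $M/V\ge\kappa/H$. In each slot, each of the $M$ real channels copies an independent, uniformly random virtual channel.

Suppose that packet $j$ occupies $n_t$ virtual channels in slot $t$. By Theorem 1, $\sum_tn_t\ge HX_j$ over its window. Its failure probability is
$$\prod_t\left(1-\frac{p_jn_t}V\right)^M\le e^{-\kappa p_jX_j}\le(1-p_j)^{X_j}\le1-S_j .$$
The middle inequality holds because $p^{-1}\ln\frac1{1-p}$ is increasing in $p$. ∎

## Appendix G: Proof of Corollary 1

In Appendix A, group the packets by the value of $o_j$. Within one group, the new arrivals on link $i$ differ by multiples of $T_i$, so the group is part of a periodic pattern. There are at most $\lambda/2$ groups. Lemma 1 therefore holds with an extra factor $\lambda/2$.

In Lemma 3, the term $|I|/2$ becomes $4|I|$. The factor $\Gamma$ becomes
$$\sum_{k=0}^{\log(2H)}2^{k+3}<32H .$$
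With $\sigma=128\gamma\cdot32H$, Appendix D gives $B\le(\sigma+8)|I|\le2\sigma|I|$. The other steps are unchanged. ∎

## Appendix H: Proof of Theorem 3

**Network.** Put $K_l=2^l$, $\Delta_0=1$ and $\Delta_l=K_l\Delta_{l-1}$. The level-0 network is empty. The level-$l$ network consists of:

- a *root class* of $N\Delta_l/2$ links for each string $a\in[k]^{K_l}$;
- a *child*, which is a copy of the level-$(l-1)$ network, for each string $w$ over $[k]$ of length less than $K_l$.

Let $u_w$ be the uniform distribution on the strings in $[k]^{K_l}$ with prefix $w$. The gain from a link of root class $a$ to every link of child $w$ is $u_w(a)$. The gain between two links of one class is 4. Gains inside children are inherited, and all other gains are 0. The threshold is 3.

We use the level-$k$ network. A compatible set has at most one link per class. The number $n_l$ of classes in the level-$l$ network satisfies $n_l\le k^{K_l}(1+n_{l-1})$. Hence $n_k\le k\cdot k^{K_1+\dots+K_k}\le\alpha$. Also $\log\log\alpha=k+1+\log\log k\le2k$.

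**Traffic.** A *run* of a level-$l$ copy lasts $\Delta_l$ slots. At its start, each root link receives a packet with $X=1$, $D=\Delta_l$ and $T=2\Delta_k$. The run draws an independent uniform *secret* $s\in[k]^{K_l}$. For $r=0,\dots,K_l-1$ in turn, it then runs the child $s_1\cdots s_r$.

Each outcome of one level-$k$ run defines a contract on the links that receive packets. The arrivals can be continued periodically.

**Causal schedulers.** In a given slot, one copy at each level $l$ is running, with a current prefix $w_l$. For a compatible set, let $c_l$ be the sum of $u_{w_l}(a)$ over the root classes $a$ of that copy which the set meets. Each $c_l$ is at most 1. At the lowest level with $c_l>0$, a member of the set receives interference at least the sum of the higher $c_l$. Therefore $\sum_lc_l\le4$.

Condition on the current prefixes and on everything the scheduler has seen, including its random choices. The secret of the running level-$l$ copy then has distribution $u_{w_l}$. So each channel carries, in expectation, at most 4 packets of secret classes per slot.

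There are $\Delta_k/\Delta_l$ runs at level $l$, so secret classes contain $kN\Delta_k/2$ packets in total. Each must be transmitted with probability at least $1/2$. With $M$ channels,
$$4M\Delta_k\ge kN\Delta_k/4,$$
and hence $M\ge kN/16$.

**Schedulability.** Fix the secrets and any legal pattern of the resulting contract. Call a copy *used* if it was run. Divide each class equally among the $N$ channels, and consider one channel.

In a used level-$l$ copy with secret $s$, let the *depth* $d(a)$ of root class $a$ be the largest $r<K_l$ such that $a$ and $s$ agree in their first $r$ symbols. Give the class, and each of its links, the *weight* $k^{d(a)-K_l}$. This weight is at least $u_w(a)$ for every proper prefix $w$ of $s$.

At most $k^{K_l-d}$ classes have depth $d$, so the class weights sum to at most $K_l$. The links on our channel that carry traffic in one used child thus have total weight at most
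$$\sum_{m=1}^{l-1}\frac{\Delta_{l-1}}{\Delta_m}\,K_m\,\frac{\Delta_m}2<\frac{\Delta_l}2.\tag{4}$$

In each slot, process the levels in increasing order. *Pause* class $a$ if the links transmitting in child $s_1\cdots s_{d(a)}$ have total weight at least 1. A class that is not paused sends one waiting, unexpired packet, if it has one.

*All deadlines are met.* Since $T=2\Delta_k$, each link transmits at most once during the window of a given level-$l$ packet. By (4), the class of that packet is paused in fewer than $\Delta_l/2$ slots of the window. Other links of the class use fewer than $\Delta_l/2$ slots. So the packet is sent.

*The transmitting set is compatible.* Fix a transmitting link. Its interference comes from the root classes of the higher-level copies that contain it. Let $c_l\le1$ be the contribution of level $l$. Add these contributions in increasing order of $l$. If the sum never reaches 1, we are done. Otherwise it is below 2 at the first level $l^*$ where it reaches 1.

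Consider a level $l>l^*$, and let $w=s_1\cdots s_r$ index the child that contains our link. The links transmitting in that child have total weight at least 1, so all classes of depth $r$ are paused. Any transmitting class with prefix $w$ therefore has prefix $s_1\cdots s_{r+1}$. This gives $c_l\le1/k$. The total interference is below $2+k\cdot(1/k)=3$. ∎

## Appendix I: Proof of Theorem 4

**Network.** We define a level-$l$ network with a monotone load function $\nu_l$ on sets of links. Let $Z_l$ be the sum of its demands $X_i$. Level 1 is a single link with $X=1$ and $D=\Delta_1=2$, and $\nu_1(S)=|S|$.

For $l\ge2$, put $Z=Z_{l-1}$, $K=16Z$ and $q=32kZ$. Choose a prime $m\in[2q^K,4q^K]$, and put $\Delta_l=Km\Delta_{l-1}$. The level-$l$ network has:

- one root link for each $a\in[q]^K$, with $D=\Delta_l$ and $X=\Delta_l/2$;
- a level-$(l-1)$ copy $(r,z)$ for each $0\le r<K$ and $z\in\mathbb F_m^2$.

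Assign a different direction of the plane $\mathbb F_m^2$ to each string $w$ of length less than $K$. Let $u_w$ be uniform on the root links with prefix $w$. Let $S_{r,z}$ be the part of $S$ in copy $(r,z)$, and define
$$\nu_l(S)=\max_{w,\,c}\Bigl[u_w(S)+\frac1m\sum_{z\in c}\nu_{l-1}(S_{|w|,z})\Bigr],\tag{5}$$
where $c$ ranges over the lines in the direction of $w$.

Use the level-$k$ network, give every link $T=\Delta_k$, and call $S$ compatible if $\nu_k(S)\le3$. Since $\Delta_{l-1}\le2Z_{l-1}$, we have $Z_l\le2^{(kZ_{l-1})^{O(1)}}$. We may take $\alpha=Z_k$, so $\log^*\alpha=O(k)$.

**Schedulability.** Suppose first that each link has at most one packet. We show by induction that one channel serves all packets with $\nu_l\le2+l/k$ in every slot. This is clear for $l=1$.

Schedule the copies inductively, with no surplus transmissions, so that each is busy in at most $Z$ slots. Call $w$ *loaded* in a slot if some line in its direction contains at least $m/2$ points $z$ for which copy $(|w|,z)$ is busy.

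Lines of different directions share one point. If $j$ strings of length $r$ are loaded, then $j\le m/2$, and at least $jm/2-j^2/2\ge jm/4$ copies $(r,z)$ are busy. Let $\delta_w$ be the number of slots in which $w$ is loaded. Summing over slots gives
$$\sum_{|w|=r}\delta_w\le4mZ\le\Delta_l/4 .$$
Call $w$ *heavy* if $\delta_w>\Delta_l/(4K)$, and *light* otherwise. At most $16Z$ strings of each length are heavy.

A root link stays silent whenever one of its light prefixes, or its longest heavy prefix, is loaded. This excludes at most $\Delta_l/4+\Delta_l/4$ slots, so its demand can be met.

If $w$ is loaded, every transmitting root link with prefix $w$ has a longer heavy prefix. The transmitting set $S$ then satisfies
$$u_w(S)\le16Z\sum_{i\ge1}q^{-i}\le1/k,$$
and the bracket in (5) is at most $2+l/k$. If $w$ is not loaded, the bracket is at most $1+\frac12\bigl(2+(l-1)/k\bigr)\le2+l/k$. This completes the induction.

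For a general legal pattern, cut time into frames of $\Delta_k$ slots. Each link has at most one arrival per frame. Serve the arrivals of even frames on one channel and those of odd frames on another.

**Causal schedulers.** A level-$l$ run releases a packet on every root link and draws an independent uniform secret root link $s$. For $l\ge2$, it then has $K$ phases. Phase $r$ goes through the $m$ lines in the direction of $s_1\cdots s_r$, in a fixed order. For each line, it simultaneously runs the copies $(r,z)$ with $z$ on that line. Every link receives exactly one packet.

Define the *score* of a run as the number of opportunities of its secret link, plus $1/m$ times the scores of its $Km^2$ sub-runs. If all demands are met in expectation, induction gives an expected score of at least $l\Delta_l/2$.

Given the past and the current prefixes, each running secret has distribution $u_w$, where $w$ is its current prefix. By (5) and induction, transmitting a set $S$ adds at most $\nu_l(S)$ to the score in expectation. With $M$ channels, $3M\Delta_k\ge k\Delta_k/2$, so $M\ge k/6$. ∎

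## Appendix J: Proof of Theorem 5

Let $G_0$ be empty. The graph $G_l$ has root classes $a_1,\dots,a_m$ of $m^{l-1}$ links each, and copies $C_0,\dots,C_m$ of $G_{l-1}$. Pairs inside one copy keep their relation. A link of $a_i$ does not conflict with the links of $C_0$ or $C_i$. All other pairs conflict. Then $G_l$ has independence number $l$, and we use $G_\alpha$.

A run of $G_l$ releases a packet with $X=1$ and $D=m^l$ on every root link, and draws a uniform secret $s\in[m]$. It runs $C_0$ and then each $C_i$ with $i\in[m]\setminus\{s\}$, for $m^{l-1}$ slots each. One channel suffices for a clairvoyant scheduler: it sends $a_s$ during the run of $C_0$, and each other $a_i$ during the run of $C_i$.

There are $m^{\alpha-l}$ runs at level $l$, so secret classes contain $\alpha m^{\alpha-1}$ packets. Consider a causal scheduler with $M$ channels.

During the sub-run of $C_0$, the secret is independent of everything observed, and each channel carries at most one root link per slot. The secret class thus receives at most $Mm^{l-2}$ transmissions in expectation. Over all runs, this totals at most $\alpha Mm^{\alpha-2}$.

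After that sub-run, the secret class conflicts with every link of the running copy. Across all levels, there is therefore at most one such later transmission per channel and slot. These total at most $Mm^\alpha$.

It follows that $\alpha m^{\alpha-1}/2\le\alpha Mm^{\alpha-2}+Mm^\alpha$. With $\alpha=m^2$, this gives $M\ge m/4$. ∎
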